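# THE LAW OF A FINITE-RANK RANDOM CURVE FROM SPARSE LONGITUDINAL DATA: MINIMAX RATES AND A HALF-RANK THRESHOLD

Claude

*Autonomous unpublished manuscript*

*Abstract:* A random curve with $\kappa$ principal components is measured with error at $N\ge2$ random times on each of $n$ subjects. We estimate its whole law without assuming normal or independent scores, allowing $N<\kappa$, when no single curve can be reconstructed. For bounded scores and sub-exponential errors, we determine the minimax Wasserstein rate for every Hölder continuous system of eigenfunctions. One estimator attains it without knowing the rank, mean, eigenfunctions or error law. For analytic eigenfunctions the rate is $\log\log n/\log n$, as in normal deconvolution, if and only if $N\ge\kappa/2$. Below this threshold, the law is not identified for spline or trigonometric eigenfunctions. For band-limited eigenfunctions the rate is then at best $(\log\log n/\log n)^{N/(\kappa-N)}$, and this is the exact rate for almost every system drawn from a class of Gaussian processes. When the law is identified, the scores have a density and the errors are normal, we obtain an asymptotically exact simultaneous band for an individual trajectory.

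*Key words and phrases:* B spline, deconvolution, functional data, identifiability, Karhunen-Loève representation, minimax rate, prediction band, secant variety.

## 1. Introduction

The theory of sparse longitudinal data is largely a theory of the first two moments. Estimators of the mean, covariance and eigenfunctions were developed by James, Hastie, and Sugar (2000), Yao, Müller, and Wang (2005), and Hall, Müller, and Wang (2006). Minimax rates are in Cai and Yuan (2011) and Yan and Yao (2026). Ma, Yang, and Carroll (2012) obtained a simultaneous confidence band for the mean. Later bands include those of Zheng, Yang, and Härdle (2014), Cai and Hu (2024) and, for the covariance structure, Cai, Li, and Hu (2026).

We work in the finite-rank model of Ma, Yang, and Carroll (2012), with $N$ visits per subject:

$$
Y_{ij}=\xi_i(X_{ij})+e_{ij},\qquad \xi_i(x)=m(x)+Z_i^{\mathrm T}\phi(x),\qquad 1\le i\le n,\ 1\le j\le N. \tag{1.1}
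$$

Here $X_{ij}\in[0,1]$, $\phi=(\phi_1,\ldots,\phi_\kappa)^{\mathrm T}$, and the score vectors $Z_i$ have mean zero and identity covariance. A rotation of the scores makes the $\phi_k$ the rescaled eigenfunctions of $G(x,x')=\phi(x)^{\mathrm T}\phi(x')$. Rotation changes nothing below, so we do not impose orthogonality.

Many questions concern the law $\Pi$ of the whole curve. One may want the proportion of patients whose marker ever falls below a threshold, or a band that contains a patient's entire trajectory. For sparse data such questions are usually answered under normality, as in Yao, Müller, and Wang (2005) and Aue, Hörmann, and Ofner (2026). Ma, Yang, and Carroll (2012) also assume normal scores. If $N\ge\kappa$, each subject supplies a noisy version of $Z_i$, and dropping normality leads to deconvolution. If $N<\kappa$, part of every score vector is unseen, and it is not evident that the data determine $\Pi$ at all.

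In this paper we determine when $\Pi$ can be estimated and, for bounded scores, how fast. The rate is expressed through the size of homogeneous polynomials on the linear spans of $N$ points of the curve $\phi$. For analytic eigenfunctions, $\max(2,\lceil\kappa/2\rceil)$ visits give the same rate as any larger fixed number. For $2\le N<\kappa/2$, the rate is strictly slower and the exponent $N/(\kappa-N)$ appears.

The closest statistical work is on random coefficient regression. Beran and Millar (1994) and Gaillac and Gautier (2022) consider one response per subject, with observed regressors that vary over an open set. Arellano and Bonhomme (2012) identify coefficient distributions in panels with more periods than coefficients. In (1.1) the regressor $\phi(X)$ is unknown and confined to a curve, and there may be fewer visits than coefficients.

Two classical facts underlie the qualitative part of our results. Projections determine light-tailed laws exactly when their directions lie in no projective hypersurface (Bélisle, Massé, and Ransford (1997); Cuesta-Albertos, Fraiman, and Ransford (2007)). Secant varieties of irreducible algebraic curves have the expected dimension (see Zak (1993)). To our knowledge, the resulting threshold for longitudinal data, the minimax rate for every $\phi$, and the exponent below the threshold are new.

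Section 2 states the results. Section 3 decomposes the cumulants of the data, and Section 4 constructs the estimator and the band. Examples are in Section 5 and limitations in Section 6. Proofs are in the Appendix.

## 2. Main Results

Write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell_1$ norms, and $\|\cdot\|_\infty$ for the supremum norm on $[0,1]$. The Wasserstein distance between laws on $C[0,1]$ is $\mathcal W(\Pi,\Pi')=\inf E\|\xi-\xi'\|_\infty$, the infimum being over couplings. On $\mathbb R^\kappa$ we use the same symbol with the Euclidean norm. Throughout, $N\ge2$ is fixed. The assumptions are as follows.

(A1) *The functions $m$ and $\phi$ are bounded by $L$ and Hölder continuous of order $\beta\in(0,1]$ with constant $L$. The functions $\phi_1,\ldots,\phi_\kappa$ are linearly independent.*

(A2) *The $Z_i$ are iid with law $Q$, mean zero and identity covariance. For some $\tau\in[0,1)$ and $M>\sqrt\kappa$, $E|Z_1|^q\le(Mq^\tau)^q$ for $q=1,2,\ldots$.*

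(A3) *The pairs $(X_{ij},e_{ij})$ are iid and independent of the $Z_i$. The visit times have a density $f\ge c_f>0$ on $[0,1]$.*

(A4) *$E(e_{11}\mid X_{11})=0$ and $E(|e_{11}|^q\mid X_{11})\le(Lq)^q$ for $q=1,2,\ldots$.*

The case $\tau=0$ means $|Z_1|\le M$, while $\tau=1/2$ includes normal scores. The error law may vary with time in an arbitrary way, and the errors may be absent. The minimax risk is

$$
R_n(\phi)=\inf_{\widetilde\Pi}\sup E\,\mathcal W(\widetilde\Pi,\Pi),
$$

where the supremum is over all models satisfying (A1)–(A4) with the given $\phi$.

A *form* of degree $d$ is a real homogeneous polynomial $P$ of degree $d$ on $\mathbb R^\kappa$, with norm $\|P\|=\max_{|v|\le1}|P(v)|$. Put $b=\max_x|\phi(x)|$ and

$$
v(t,x)=\sum_{j=1}^Nt_j\phi(x_j),\qquad S_N=\{v(t,x)/b:\ |t|_1\le1,\ x\in[0,1]^N\}.
$$

The set $S_N$ lies in the unit ball. It consists of the directions in which $N$ visits can reveal the scores. Define

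$$
\rho_d=\min_{\deg P=d,\ \|P\|=1}\ \max_{S_N}|P|,\qquad H(d)=d\log d+\log(1/\rho_d), \tag{2.1}
$$

$$
d_n=\min\{d\ge1:\ H(d)\ge\log n\}. \tag{2.2}
$$

Call $\phi$ *determining* if $\rho_d>0$ for every $d$. This is equivalent to $d_n\to\infty$.

**Theorem 1.** *Under Assumptions* (A1)–(A4), *there are $c,C>0$, depending on $\phi$, $N$ and the constants in the assumptions, such that for large $n$*

$$
c\,d_n^{-1}\le R_n(\phi)\le C\,d_n^{-(1-\tau)}.
$$

*In particular, $R_n(\phi)\asymp1/d_n$ for bounded scores. The upper bound is attained by the estimator $\widehat\Pi$ of Section 4, which uses only the data and $L,\beta,M,\tau$. The lower bound holds even when $m=0$, the design is uniform, and the errors are normal with known variance.*

Thus $R_n(\phi)\to0$ exactly when $\phi$ is determining. We next evaluate the rate. Let

$$
\ell_n=\log\log n/\log n.
$$

This is the rate for deconvolving a compactly supported law from normal noise, see Wu and Yang (2020). Since $H(d)\ge d\log d$, no fixed $N$ gives a faster one.

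**Theorem 2.** *Assume* (A1)–(A4) *with $\tau=0$, and let $2N\ge\kappa$. Suppose that $\phi$ is continuously differentiable on some open interval, and that no nontrivial linear combination of the $\phi_k$ vanishes on a subinterval of it. Then $\phi$ is determining and $R_n(\phi)\asymp\ell_n$.*

Every linearly independent analytic system meets this condition. We call $\phi$ *band-limited* if it extends to an entire function with $|\phi(z)|\le Ce^{C|z|}$.

**Theorem 3.** *Assume* (A1)–(A4) *with $\tau=0$. Let $2N<\kappa$ and $\theta=N/(\kappa-N)$, so that $\theta<1$.*

(a) *If the $\phi_k$ are piecewise polynomials with finitely many pieces, or trigonometric polynomials with a common period, then $\phi$ is not determining and $R_n(\phi)\asymp1$.*

(b) *If $\phi$ is analytic on $[0,1]$, then $R_n(\phi)\ge c(\log n)^{-\theta}$. This remains true when the errors are known to be absent.*

(c) *If $\phi$ is band-limited, then $R_n(\phi)\ge c\,\ell_n^\theta$.*

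(d) *Let $\psi\ne0$ be a real function whose Fourier transform is infinitely differentiable with compact support. Let $\phi_k(x)=\int\psi(x-u)\,dW_k(u)$ for independent two-sided Wiener processes $W_k$. Then almost every realization of $\phi$ is band-limited and determining, and satisfies*

$$
R_n(\phi)\asymp\Big(\frac{\log\log n}{\log n}\Big)^{N/(\kappa-N)}.
$$

In (d), and in the next result, $\phi$ is drawn once and then held fixed, with $L$ and $\beta$ chosen so that (A1) holds. Theorems 2 and 3 show that, for analytic eigenfunctions and bounded scores, $R_n(\phi)\asymp\ell_n$ if and only if $2N\ge\kappa$. Finite smoothness cannot replace analyticity in this equivalence.

**Proposition 1.** *Let $\phi=\phi^0+\delta B$, where $\phi^0$ is Hölder continuous, $\delta>0$, and the coordinates of $B$ are independent $s$-fold integrated Wiener processes, $s\ge0$. Under* (A1)–(A4) *with $\tau=0$, almost surely $R_n(\phi)\asymp\ell_n$ for every $N\ge2$.*

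Now consider a new subject with given observations $(u_j,y_j)$, $1\le j\le N_0$, where $0\le N_0\le N$. Let $\Pi_y$ be the conditional law of this subject's curve, and $\mu$ its mean. Fix $\alpha\in(0,1)$ and a continuous width function $w>0$. Section 4 defines an estimate $\widehat\mu$ and a critical value $\widehat c_\alpha$.

**Corollary 1.** *Assume* (A1)–(A4). *If $N_0\ge1$, assume also that the errors are conditionally normal with a continuous positive variance function.*

(a) *If $\phi$ is determining and $Q$ has a density, then in probability*

$$
\Pi_y\{\xi:\ |\xi(x)-\widehat\mu(x)|\le\widehat c_\alpha w(x)\ \text{for all }x\in[0,1]\}\to1-\alpha.
$$

(b) *If $\phi$ is not determining and $\tau\ge1/2$, there is a law $Q$ satisfying* (A2) *that gives the same distribution of the data, and the same $\mu$, as normal scores. Under $Q$, the band $\mu\pm c_\alpha w$ that is exact for normal scores has conditional coverage below $1-\alpha$.*

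## 3. Decomposition

Divide $[0,1]$ into $\lceil n^{1/(4N)}\rceil$ equal subintervals, and let $\chi(u)$ be the one containing $u$. Let $K_q(v)$ be the $q$th cumulant of $v^{\mathrm T}Z_1$, which is a form of degree $q$ in $v$. Let $\nu_q(u)$ be the $q$th cumulant of $e_{11}$ given $X_{11}\in\chi(u)$.

For $x\in[0,1]^N$, the *cell* of $x$ consists of the subjects with $X_{ij}\in\chi(x_j)$ for all $j$. Let $C_q(t,x)$ be the $q$th cumulant of $\sum_jt_j\{\xi_i(x_j)+e_{ij}\}$, given that subject $i$ is in this cell. Under this conditioning the curve and the $N$ errors remain independent, so

$$
C_q(t,x)=K_q\{v(t,x)\}+\sum_{j=1}^Nt_j^q\nu_q(x_j),\qquad q\ge2. \tag{3.1}
$$

Two visits in one subinterval act as replicates, in the manner of Kotlarski (1967). Put $\mathbf u=(u,\ldots,u)$, $t^{(1)}=(1,0,\ldots,0)$ and $t^{(2)}=(1/2,1/2,0,\ldots,0)$. Then

$$
m(u)=C_1(t^{(1)},\mathbf u),\qquad \nu_q(u)=\frac{C_q(t^{(1)},\mathbf u)-C_q(t^{(2)},\mathbf u)}{1-2^{1-q}},\quad q\ge2. \tag{3.2}
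$$

Let $\widehat C_q(t,x)$ be the $q$th cumulant of the empirical distribution of $\sum_jt_jY_{ij}$ over the cell of $x$, or zero if the cell is empty. Substitution in (3.2) gives piecewise constant estimators $\widehat m$ and $\widehat\nu_q$. Put

$$
\widehat K_q(t,x)=\widehat C_q(t,x)-\sum_jt_j^q\widehat\nu_q(x_j).
$$

**Proposition 2.** *Under* (A1)–(A4), *there is $A>0$, depending only on $L$ and $M$, with the following property. Let $\delta_q=q^{Aq}n^{-\beta/(4N)}$. With probability at least $1-Cn^{-1/8}$,*

$$
\|\widehat m-m\|_\infty\le\delta_2,\qquad\|\widehat\nu_q-\nu_q\|_\infty\le\delta_q,\qquad|\widehat K_q(t,x)-K_q\{v(t,x)\}|\le\delta_q
$$

*for all $2\le q\le\log n$, $|t|_1\le1$ and $x\in[0,1]^N$.*

The data thus give the forms $K_q$ on $S_N$. Extending them to all directions multiplies the error by at most $1/\rho_q$. The next result includes the effect of not knowing $\phi$. Primes refer to a second model.

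**Proposition 3.** *Let $(m,\phi,Q)$ and $(m',\phi',Q')$ satisfy* (A1) *and* (A2), *with ranks $\kappa'\le\kappa$. Let $d\ge2$ and $\eta>0$. Suppose that $\|m'-m\|_\infty\le\eta$ and*

$$
|K_q'\{v'(t,x)\}-K_q\{v(t,x)\}|\le\eta,\qquad2\le q\le d,\ |t|_1\le1,\ x\in[0,1]^N.
$$

*There are $\eta_0,C>0$, depending only on $\phi$ and the constants in the assumptions, such that if $\eta\le\eta_0$, then $\kappa'=\kappa$ and*

$$
\mathcal W(\Pi',\Pi)\le Cd^{\tau-1}+e^{CH(d)}\eta.
$$

## 4. Implementation

For each rank, fix a countable dense family of triples $(m',\phi',Q')$ satisfying (A1) and (A2). Density refers to uniform convergence of the functions and weak convergence of the laws. By (A2), each cumulant is continuous in this topology. Call a triple *compatible* if

$$
\|m'-\widehat m\|_\infty\le2\delta_2,\qquad|K_q'\{v'(t,x)\}-\widehat K_q(t,x)|\le2\delta_q \tag{4.1}
$$

for all $2\le q\le\log n$, $|t|_1\le1$ and $x\in[0,1]^N$. Select the first compatible triple of smallest rank, or a fixed triple if none is compatible. The estimator $\widehat\Pi$ is the law of $m'+Z'^{\mathrm T}\phi'$ with $Z'\sim Q'$.

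To form the band, reweight $\widehat\Pi$ by the normal likelihood of $y_1,\ldots,y_{N_0}$ with variances $\widehat\nu_2(u_j)$. A nonpositive variance estimate is replaced by one. Under the reweighted law, let $\widehat\mu$ be the mean curve and $\widehat c_\alpha$ the $(1-\alpha)$ quantile of $\|(\xi-\widehat\mu)/w\|_\infty$. When $N_0=0$ there is no reweighting, and the result is a reference band for the population.

## 5. Examples

Suppose that the curves are cubic polynomials with four random coefficients. Two visits leave two coefficients of every subject undetermined. By Theorem 2 they still determine the joint law of all four. For bounded scores, the rate is the same as with ten visits.

For quartic curves, two visits fail. Take $\phi(x)=(1,x,\ldots,x^4)^{\mathrm T}$ and

$$
P(v)=\det\begin{pmatrix}v_1&v_2&v_3\\v_2&v_3&v_4\\v_3&v_4&v_5\end{pmatrix}.
$$

The matrix has rank at most two on $S_2$, so $\rho_3=0$. Adding a multiple of $P$ to $K_3$ therefore changes no third cumulant of the data. A third visit restores identification.

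Some condition on $\phi$ is needed in Theorem 2. If the $\phi_k$ have disjoint supports, then $v_1\cdots v_\kappa$ vanishes on $S_N$ for every $N<\kappa$.

## 6. Discussion

For analytic eigenfunctions, normality can be dropped once there are at least two visits and at least half as many visits as components. Below the half-rank threshold, with spline or trigonometric eigenfunctions, a normal-theory band for a trajectory rests on an assumption that no amount of data can confirm.

Three limitations remain. The rates are sharp only for bounded scores, since Theorem 1 leaves a gap when $\tau>0$. The search (4.1) is a theoretical construction, for which we give neither an efficient algorithm nor a numerical study. Finally, the rates are logarithmic, so the band may need very large samples. The lower bounds show that faster uniform estimation of $\Pi$ requires further assumptions.

## Appendix

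Constants $c,C>0$ may change from line to line. They do not depend on $n$ or on the degrees $d$ and $q$. The Fourier transform is denoted by $\mathcal F$.

### A.1. Preliminaries

We use three published results.

**Lemma A.1.**

(a) (Brudnyi and Ganzburg (1973)) *If $\mathcal K\subset\mathbb R^\kappa$ is a convex body, $\mathcal E\subset\mathcal K$ has positive volume, and $P$ is a real polynomial of degree at most $d$, then*

$$
\sup_{\mathcal K}|P|\le\{4\kappa\,\mathrm{vol}(\mathcal K)/\mathrm{vol}(\mathcal E)\}^d\sup_{\mathcal E}|P|.
$$

(b) (Wongkew (1993)) *If $P\ne0$ is a real polynomial of degree $d\ge1$ and $\varepsilon\le1/d$, the points of $[-1,1]^\kappa$ within distance $\varepsilon$ of $\{P=0\}$ have volume at most $C_\kappa d\varepsilon$.*

(c) (Theorem 0.1 of Bierstone and Milman (1988)) *A compact subanalytic set is the image, under a real analytic map, of a compact real analytic manifold of the same dimension.*

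**Lemma A.2.**

(a) *The absolute values of the coefficients of a form $P$ of degree $d$ sum to at most $(e\kappa)^d\|P\|$.*

(b) *$\rho_d$ is nonincreasing, $H$ is nondecreasing, and $H(jd)\ge jH(d)$ for integers $j\ge1$.*

(c) *Suppose that, for each $l\le q$, the $l$th moments of two laws on $\mathbb R$ are at most $\Gamma^l$ in absolute value and differ by at most $\eta\Gamma^l$. Then their $q$th cumulants are at most $q^{2q}\Gamma^q$ in absolute value and differ by at most $q^{2q+1}\Gamma^q\eta$. The same holds with moments and cumulants interchanged.*

**Proof.** By polarization, each of the $\kappa^d$ entries of the symmetric tensor of $P$ is at most $d^d\|P\|/d!$ in absolute value. This gives (a).

For (b), let $P$ attain $\rho_d$, and let $v_0$ be a unit vector with $|P(v_0)|=1$. The forms $(v_0^{\mathrm T}v)P(v)$ and $P^j$ have norm one. Hence $\rho_{d+1}\le\rho_d$ and $\rho_{jd}\le\rho_d^j$.

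For (c), either conversion formula is a sum over at most $q^q$ set partitions. Each term is a product of total order $q$, with coefficient at most $q!$ in absolute value. Changing one factor at a time gives the bound on the difference. ∎

**Lemma A.3.** *If $Q,Q'$ satisfy* (A2) *and $|E(v^{\mathrm T}Z)^q-E(v^{\mathrm T}Z')^q|\le\eta$ for $|v|\le1$ and $q\le d$, then $\mathcal W(Q,Q')\le Cd^{\tau-1}+e^{Cd}\eta$.*

**Proof.** Put $T=d^{1-\tau}/(e^2M)\le d$. For $|s|\le T$, Taylor expansion gives

$$
|\mathcal FQ(s)-\mathcal FQ'(s)|\le\eta e^T+2(TMd^\tau)^d/d!\le\eta e^d+2e^{-d}.
$$

Let $U$ be an independent vector with a fixed Schwartz density whose Fourier transform is supported in the unit ball. Let $p,p'$ be the densities of $Z+U/T$ and $Z'+U/T$. By Fourier inversion, $\sup|p-p'|\le Cd^\kappa(\eta e^d+2e^{-d})$. Their second moments are bounded uniformly in $d$. Using Kantorovich duality and splitting at $|z|=d$,

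$$
\mathcal W(Q,Q')\le\frac{2E|U|}{T}+\int|z|\,|p-p'|(z)\,dz\le\frac CT+Cd^{\kappa+1}\sup|p-p'|+\frac Cd.\qquad∎
$$

### A.2. Proof of Theorem 1

**Proof of Proposition 2.** There are at most $Cn^{1/4}$ cells, each of probability at least $cn^{-1/4}$. By Chernoff's inequality, all contain at least $cn^{3/4}$ subjects, except with probability $O(n^{-1})$. Condition on the cell memberships.

A monomial of degree $l$ in $Y_{i1},\ldots,Y_{iN}$ has second moment at most $(C_0l)^{2l}$, where $C_0$ depends only on $L$ and $M$. By Chebyshev's inequality, its cell average deviates from its expectation by more than $(C_0l)^ln^{-1/8}$ with probability at most $Cn^{-1/2}$. There are at most $(1+\log n)^N$ monomials of degree at most $\log n$. So, with probability $1-O(n^{-1/8})$, no such deviation occurs in any cell. By the multinomial theorem, the same bound then holds for the $l$th empirical moment of $\sum_jt_jY_{ij}$, for all $|t|_1\le1$.

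Replacing $\xi_i(X_{ij})$ by $\xi_i(x_j)$ changes this sum by at most $L(1+|Z_i|)n^{-\beta/(4N)}$. By Hölder's inequality, it changes the $l$th moment by at most $(C_0l)^ln^{-\beta/(4N)}$, after enlarging $C_0$. Since $\beta/(4N)\le1/8$, Lemma A.2(c), with $\Gamma$ a multiple of $q$, gives

$$
|\widehat C_q(t,x)-C_q(t,x)|\le(C_1q)^{4q}n^{-\beta/(4N)},\qquad1\le q\le\log n,
$$

with $C_1$ depending only on $L$ and $M$. The result follows from (3.1) and (3.2). ∎

**Proof of Proposition 3.** We have $K_2(v)=|v|^2$ in both models. Taking $t=(1/2,\pm1/2,0,\ldots,0)$ and subtracting gives $\sup|G'-G|\le2\eta$.

Choose $u_1,\ldots,u_\kappa$ so that the matrix $\Phi$ with columns $\phi(u_k)$ is invertible. Define $\Phi'$ from $\phi'$ at the same points, and put $U=\Phi'\Phi^{-1}$. The bound on $G'-G$ implies

$$
U^{\mathrm T}U=I_\kappa+O(\eta),\qquad\sup_x|U^{\mathrm T}\phi'(x)-\phi(x)|=O(\eta).
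$$

For small $\eta$, the first relation forces $\kappa'=\kappa$ and puts $U$ within $O(\eta)$ of an orthogonal matrix. Rotating $\phi'$ and $Z'$ together leaves $\Pi'$ unchanged. So we may assume that $\sup|\phi'-\phi|\le C\eta$.

By Lemma A.2(c), $\|K_q\|$ and $\|K_q'\|$ are at most $q^{Cq}$. By Lemma A.2(a), the gradient of $K_q'$ is at most $q^{Cq}$ on the ball of radius $L$. We may therefore replace $v'(t,x)$ by $v(t,x)$ in the hypothesis, and obtain $\max_{S_N}|K_q'-K_q|\le q^{Cq}\eta$. By (2.1) and Lemma A.2(b),

$$
\|K_q'-K_q\|\le q^{Cq}\eta/\rho_q\le e^{CH(d)}\eta,\qquad2\le q\le d.
$$

Lemma A.2(c), with $\Gamma=d^C$, gives a bound of the same kind for the directional moments. Lemma A.3 then bounds $\mathcal W(Q',Q)$. Finally, $\mathcal W(\Pi',\Pi)\le C\eta+b\,\mathcal W(Q',Q)$. ∎

The next lemma turns an arbitrary form of degree $d$ into two laws at distance of order at least $1/d$.

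**Lemma A.4.** *Let $P$ be a form of degree $d\ge3$ with $\|P\|=1$, and put $r=3d$. There are laws $Q_+,Q_-$ satisfying* (A2) *with $\tau=0$, and an integer $0\le j<d$, such that $\mathcal W(Q_+,Q_-)\ge c/d$ and*

$$
|\mathcal FQ_+(s)-\mathcal FQ_-(s)|\le C^d\,|P(s/r)|\,|s/r|^j\min\{1,(\sqrt\kappa\,r/|s|)^r\}. \tag{A.1}
$$

*The constants depend only on $\kappa$ and $M$.*

**Proof.** Let $g$ be the density of the average of $r$ independent uniform vectors on $[-1,1]^\kappa$. It is a tensor product B spline with $r-2\ge2d$ continuous derivatives, and

$$
\mathcal Fg(s)=\prod_{k=1}^\kappa\Big\{\frac{\sin(s_k/r)}{s_k/r}\Big\}^r.
$$

Placing each derivative on a different convolution factor shows that $\|\partial^\gamma g\|_{L^1}\le r^{|\gamma|_1}$ for multi-indices with $|\gamma|_1\le2d$. For $0\le j\le d$, put

$$
a_j=\max_{|\gamma|_1=j}\|\partial^\gamma P(\partial)g\|_{L^1}.
$$

Lemma A.2(a) gives $a_j\le C^dr^{d+j}$. For a lower bound, take a unit vector $v$ with $|P(v)|=1$, and a coordinate $k$ with $|v_k|\ge\kappa^{-1/2}$. Evaluating the Fourier transform of $\partial_k^jP(\partial)g$ at $rv$ gives

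$$
a_j\ge\kappa^{-j/2}(\sin1)^{\kappa r}r^{d+j}\ge c^dr^{d+j}. \tag{A.2}
$$

Thus $a_d/a_0\le(Cd)^d$, and some $j<d$ has $a_{j+1}\le Cd\,a_j$.

Take $\gamma$ attaining this $a_j$, and let $\Delta=2\partial^\gamma P(\partial)g/a_j$. Then $\|\Delta\|_{L^1}=2$ and $\|\nabla\Delta\|_{L^1}\le Cd$. Also, $\Delta$ annihilates polynomials of degree less than $d$. Its positive and negative parts $\Delta_\pm$ are therefore probability densities on $[-1,1]^\kappa$ with the same first and second moments.

Set $Q_\pm=(1-\omega)Q_*+\omega\Delta_\pm$. Here $Q_*$ is an affine image of the uniform law on $\{-1,1\}^\kappa$, chosen to give $Q_\pm$ mean zero and identity covariance. The affine map can be taken within $O(\omega)$ of the identity. Since $M>\sqrt\kappa$, a small fixed $\omega$ keeps the supports in the ball of radius $M$. Now $Q_+-Q_-$ has density $\omega\Delta$, and (A.1) follows from (A.2).

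Let $h$ be the convolution of $\mathrm{sign}(\Delta)$ with a smooth symmetric mollifier of radius $\varepsilon$. Its Lipschitz constant is at most $C/\varepsilon$, and

$$
\int h\Delta\ge2-\varepsilon\|\nabla\Delta\|_{L^1}\ge1
$$

for $\varepsilon=c/d$. Kantorovich duality gives $\mathcal W(Q_+,Q_-)\ge c/d$. ∎

**Proof of Theorem 1.** *Upper bound.* The loss of $\widehat\Pi$ is at most $2L(1+M)$. Let $j_0$ be a large fixed integer and $d=\lfloor(d_n-1)/j_0\rfloor$. If $d<2$, then $d_n\le2j_0$ and the bound is immediate. Otherwise $d\asymp d_n$, and Lemma A.2(b) gives

$$
j_0H(d)\le H(d_n-1)<\log n.
$$

In particular, $d\le\log n$.

On the event of Proposition 2, a compatible triple of rank $\kappa$ exists by density. The selected triple therefore satisfies the hypotheses of Proposition 3 with

$$
\eta=3\delta_d\le3e^{AH(d)}n^{-\beta/(4N)}.
$$

For $j_0$ large enough, $e^{CH(d)}\eta\le3n^{-\beta/(8N)}$. The risk is then at most $Cd_n^{\tau-1}+Cn^{-\beta/(8N)}$. The second term is negligible, because $d_n=O(\log n)$.

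*Lower bound.* Take $m=0$, a uniform design, and $N(0,\sigma^2)$ errors with fixed $0<\sigma\le L$. Let $d=j_0d_n$, where $j_0\ge16$ is a large fixed integer. Apply Lemma A.4 to a form attaining $\rho_d$.

Given visit times $x$, let $D_x$ be the difference between the two densities of a subject's responses. Since $|P\{v(t,x)\}|\le\rho_d(b|t|_1)^d$, (A.1) gives

$$
|\mathcal FD_x(t)|\le\rho_dC^d(|t|/d)^{d+j}e^{-\sigma^2|t|^2/2}.
$$

We have $\int|t|^{2p}e^{-\sigma^2|t|^2}dt\le(Cp)^p$ for $p\ge1$. By Plancherel's identity, for $j_0$ large enough,

$$
\|D_x\|_{L^2}\le\rho_dC^dd^{-d/2}\le e^{-H(d)/4}.
$$

The scores are bounded, so $|D_x(y)|\le Ce^{-c|y|^2}$. Hölder's inequality and $H(d)\ge j_0\log n$ now yield

$$
\|D_x\|_{L^1}\le\|D_x\|_{L^2}^{1/2}\Big(\int|D_x|^{2/3}\Big)^{3/4}\le Ce^{-H(d)/8}\le Cn^{-2}.
$$

The total variation distance between the two laws of the full sample is thus $O(1/n)$. Linear independence gives $\|z^{\mathrm T}\phi\|_\infty\ge c|z|$, so the two curve laws are at distance at least $c/d_n$. Le Cam's two-point inequality completes the proof. ∎

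### A.3. Proofs of Theorems 2 and 3

**Proof of Theorem 2.** We adapt the classical tangent argument for secant varieties. Work in the given interval, and write $\dot\phi$ for the derivative.

Let $V\subset\mathbb R^\kappa$ be a subspace of codimension at least two, and let $\bar\phi$ be the projection of $\phi$ on $V^\perp$. There is a subinterval on which $\bar\phi\ne0$. If $\bar\phi$ and its derivative were linearly dependent throughout it, the direction of $\bar\phi$ would be constant there. Some nonzero vector in $V^\perp$ would then be orthogonal to $\phi$ on that subinterval, contrary to the hypothesis. Hence, for some $x$, adjoining $\phi(x)$ and $\dot\phi(x)$ raises the dimension of $V$ by two. If $V$ has codimension one, some $\phi(x)$ raises it by one.

Since $2N\ge\kappa$, we find $x_1,\ldots,x_N$ such that the vectors $\phi(x_j),\dot\phi(x_j)$ span $\mathbb R^\kappa$. At these points and $t_j=1/(2N)$, the map $v(t,x)$ has a surjective differential. So $S_N$ contains a ball, and Lemma A.1(a) gives $\rho_d\ge c^d$. Then $H(d)\asymp d\log d$ and $d_n\asymp1/\ell_n$. ∎

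In the rest of this subsection $2N<\kappa$, and $a=1/\theta=(\kappa-N)/N>1$. The next lemma uses dimension counting and Schwarz's lemma, as is customary in transcendence theory. See Coman and Poletsky (2007) for polynomial estimates on entire curves.

**Lemma A.5.** *Consider finitely many $N$-tuples $(f_1,\ldots,f_N)$ of analytic maps $[0,1]^N\to\mathbb R^\kappa$. For every large $d$, there is a form $P$ of degree $d$ and norm one such that, for each tuple and all $t,u$,*

$$
\Big|P\Big\{\sum_jt_jf_j(u)\Big\}\Big|\le e^{-cd^a}|t|_1^d.
$$

*If the maps are entire and bounded by $Ce^{C|u|}$, then $d^a$ may be replaced by $d^a\log d$.*

**Proof.** Choose $\delta>0$ so that the maps extend, boundedly and analytically, to the complex $3\delta$-neighborhood of the cube. Fix a finite $\delta$-net of the cube.

The function $P\{\sum_jt_jf_j(u)\}$ is a form in $t$ with at most $(d+1)^{N-1}$ coefficients. Require each coefficient, as a function of $u$, to vanish to order $D$ at every net point and for every tuple. This imposes at most $Cd^{N-1}D^N$ linear conditions on $P$. The forms of degree $d$ have dimension at least $d^{\kappa-1}/(\kappa-1)!$. So there is a solution of norm one with $D=\lfloor cd^a\rfloor$.

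Let $|t|_1\le1$, and let $u^0$ be a net point within $\delta$ of $u$. The function

$$
g(z)=P\Big\{\sum_jt_jf_j\big(u^0+z(u-u^0)\big)\Big\}
$$

has a zero of order at least $D$ at the origin. Hence $|g(1)|\le R^{-D}\max_{|z|=R}|g(z)|$. By Lemma A.2(a), taking $R=2$ gives the bound $2^{-D}C^d$. In the entire case, taking $R=D/d$ gives $(D/d)^{-D}C^de^{CD}$. Both claims follow because $a>1$. ∎

**Proof of Theorem 3(a)–(c).** In (a), the products of at most $d$ of the $\phi_k$ span a space of dimension $O(d)$. The functions $P\{v(t,x)\}$ therefore lie in a space of dimension $O(d^{2N-1})=o(d^{\kappa-1})$. For large $d$, some nonzero form is mapped to zero. So $\rho_d=0$, $d_n$ is bounded, and Theorem 1 applies.

For (c), apply Lemma A.5 with $f_j(u)=\phi(u_j)/b$. It gives $H(d)\ge cd^a\log d$ for large $d$. Hence $d_n\le C\ell_n^{-\theta}$, and Theorem 1 applies.

For (b), it suffices to treat $m=0$, a uniform design and zero errors. The Gram determinant of $\phi(x_1),\ldots,\phi(x_N)$ is analytic and not identically zero. So these vectors span an $N$-dimensional space $V_x$ for almost every $x$. On this set of $x$, the map from $x$ to the orthogonal projection matrix of $V_x$ has a bounded semianalytic graph of dimension $N$. The closure of its image is therefore compact and subanalytic, of dimension at most $N$.

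Apply Lemma A.1(c) to this closure. Near each point of the resulting manifold, Gram-Schmidt orthogonalization gives an analytic orthonormal frame of the corresponding space. By compactness, finitely many analytic frames parametrized by $[0,1]^N$ cover all the $V_x$. Lemma A.5 now provides a form $P$ of norm one with

$$
|P(s)|\le e^{-cd^a}|s|^d\qquad\text{for all }s\in V_x\text{ and almost every }x.
$$

Take $Q_\pm$ from Lemma A.4. Given $x$, the responses are a function of the projection of $Z$ on $V_x$. The difference of the two projected laws has as its Fourier transform the restriction of $\mathcal FQ_+-\mathcal FQ_-$ to $V_x$. Since $r-d-j\ge d$, (A.1) bounds its $L^2$ norm by $C^de^{-cd^a}$. The supports lie in a fixed ball, so a bound of the same kind holds in $L^1$. With $d=\lceil(C\log n)^\theta\rceil$ and $C$ large, this is at most $n^{-2}$. The two-point inequality gives (b). ∎

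For (d), we first show that the secants of a long stretch of $\phi$ are well spread in $\mathbb R^\kappa$. Analytic continuation then carries this information back to $[0,1]$.

**Lemma A.6.** *Let $\phi$ be as in Theorem* 3(d). *For $\varepsilon=2^{-l}$, put $R=\varepsilon^{-(\kappa-2N)/N}$ and*

$$
\mathcal G=\{(t,x)\in\varepsilon\mathbb Z^{2N}:\ 1\le t_j\le2,\ (2j-2)R\le x_j\le(2j-1)R,\ 1\le j\le N\}.
$$

*There is $c_0>0$ such that, almost surely for all large $l$, the points of $[-1,1]^\kappa$ within distance $(1+\sqrt\kappa)\varepsilon$ of $v(\mathcal G)$ have volume at least $c_0$.*

**Proof.** The grid has $\#\mathcal G\asymp\varepsilon^{-2N}R^N=\varepsilon^{-\kappa}$ points. The covariance function $\gamma$ of $\phi_1$ is a Schwartz function, and $\gamma(0)-\gamma(u)\asymp\min(1,u^2)$.

For $p=(t,x)$ and $p'=(t',x')$ in $\mathcal G$, put

$$
U_j=t_j\phi_1(x_j)-t_j'\phi_1(x_j'),\qquad\omega_j^2=(t_j-t_j')^2+\min\{1,(x_j-x_j')^2\}.
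$$

Then

$$
EU_j^2=\gamma(0)(t_j-t_j')^2+2t_jt_j'\{\gamma(0)-\gamma(x_j-x_j')\}\ge c\,\omega_j^2.
$$

Write $U_j=(t_j-t_j')\phi_1(x_j)+t_j'\{\phi_1(x_j)-\phi_1(x_j')\}$. When $|x_j-x_j'|\le1$, express the increment as an integral of $\dot\phi_1$. Times with different indices are at least $R$ apart, so for $j\ne k$,

$$
|EU_jU_k|\le C\omega_j\omega_k\sup_{|u|\ge R}(|\gamma|+|\dot\gamma|+|\ddot\gamma|)(u)=o(1)\,\omega_j\omega_k.
$$

For large $l$, each coordinate of $v(p)-v(p')$ therefore has standard deviation at least $c\min(1,|p-p'|)$.

Define $\widetilde v$ as $v$, but with $\psi$ truncated to $[-R^{1/4},R^{1/4}]$. Uniformly on $\mathcal G$, $E|v-\widetilde v|^2$ is of smaller order than every power of $\varepsilon$. This has two consequences. The lower bound on standard deviations also holds for $\widetilde v$. By Markov's inequality and the Borel-Cantelli lemma, $\max_{\mathcal G}|v-\widetilde v|\le\varepsilon$ almost surely for all large $l$.

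Partition $[-1,1]^\kappa$ into cubes $I$ of side $\varepsilon$, and let $n_I=\#\{p\in\mathcal G:\widetilde v(p)\in I\}$. The variances are bounded, so $E\sum_In_I\ge c\varepsilon^{-\kappa}$. The coordinates are independent and normal, so two distinct grid points have images in the same cube with probability at most $C\{\varepsilon/\min(1,|p-p'|)\}^\kappa$. Since $\kappa>2N$,

$$
E\sum_In_I^2\le C\varepsilon^{-\kappa}\Big(1+\varepsilon^\kappa\#\mathcal G+\sum_{z\in\mathbb Z^{2N}\setminus\{0\}}|z|^{-\kappa}\Big)\le C\varepsilon^{-\kappa}.
$$

By the Cauchy-Schwarz inequality, the number $T$ of occupied cubes satisfies $ET\ge c\varepsilon^{-\kappa}$.

The variable $T$ is a function of the Wiener increments on $O(R)$ unit intervals. Resampling one interval changes $\widetilde v$ on a fraction $O(R^{-3/4})$ of $\mathcal G$, and so changes $T$ by $O(R^{-3/4}\varepsilon^{-\kappa})$. The Efron-Stein inequality gives $\mathrm{var}(T)\le CR^{-1/2}\varepsilon^{-2\kappa}$. Hence $\Pr(T<ET/2)\le CR^{-1/2}$, which is summable in $l$. Almost surely, the occupied cubes eventually have total volume at least $c_0$. All their points are within $(1+\sqrt\kappa)\varepsilon$ of $v(\mathcal G)$. ∎

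**Proof of Theorem 3(d).** Integration by parts gives $\phi_k(z)=\int\dot\psi(z-u)W_k(u)\,du$. By the Paley-Wiener theorem, $|\dot\psi(z)|\le C(1+|z|)^{-3}e^{C|\mathrm{Im}\,z|}$. Since $W_k(u)=O(1+|u|)$ almost surely, $\phi$ is band-limited. Fix a realization for which Lemma A.6 also holds.

Let $P$ be a form of large degree $d$ with $\|P\|=1$. Take a dyadic $\varepsilon\in(c_1/(2d),c_1/d]$, with $c_1$ a small constant, and put $\eta=\max_{\mathcal G}|P\{v(t,x)\}|$. We bound $\eta$ below by the idea of Yomdin's (2011) discrete Remez inequality.

Each point of the set in Lemma A.6 either satisfies $|P|\le\eta$ or, by continuity, lies within $(1+\sqrt\kappa)\varepsilon$ of $\{P^2=\eta^2\}$. By Lemma A.1(b), points of the second kind have volume at most $c_0/2$ when $c_1$ is small. Points of the first kind thus have volume at least $c_0/2$. Lemma A.1(a) gives $\eta\ge c^d$.

Let $(t,x)\in\mathcal G$ attain $\eta$. Put $R_1=2NR$ and $g(z)=P\{v(t,zx/R_1)\}$. This function is entire, and

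$$
|g(R_1)|\ge c^d,\qquad\max_{[0,1]}|g|\le C^d\max_{S_N}|P|,\qquad\Gamma:=\max_{|z|=8R_1}|g(z)|\le e^{CdR_1}.
$$

Let $g_D$ be its Taylor polynomial of degree $D$ at zero. Cauchy's estimates give $|g(z)-g_D(z)|\le\Gamma\{|z|/(8R_1)\}^D$ for $|z|\le R_1$. Apply Lemma A.1(a) in one dimension to $g_D$, with $\mathcal E=[0,1]$ and $\mathcal K=[0,R_1]$. This yields

$$
c^d\le(4R_1)^D\max_{[0,1]}|g|+2^{1-D}\Gamma.
$$

For $D=\lceil C_2dR_1\rceil$ with $C_2$ large, the last term is at most $c^d/2$. Since $dR_1\asymp d^a$, we obtain

$$
\max_{S_N}|P|\ge\exp(-Cd^a\log d).
$$

Thus $H(d)\le Cd^a\log d$ for all large $d$. By Lemma A.2(b), $\phi$ is determining, and in particular its coordinates are linearly independent. Moreover $d_n\ge c\,\ell_n^{-\theta}$. Theorem 1 gives the upper bound, and part (c) the lower bound. ∎

### A.4. Proofs of Proposition 1 and Corollary 1

**Proof of Proposition 1.** Let $D=d^{\kappa+1}$ and $x_i=i/D$, $0\le i\le D$. Given the Wiener paths up to $x_{i-1}$, the vector $\phi(x_i)$ has the law of $z_0+\omega U$. Here $z_0$ is fixed, $U$ is standard normal and $\omega\asymp D^{-s-1/2}$.

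Fix a form $P$ of degree $d$ and norm one, and a unit vector $v$ with $|P(v)|=1$. The polynomial $t\mapsto P(z_0+\omega tv)$ has leading coefficient $\pm\omega^d$. By Chebyshev's extremal theorem, its maximum modulus on $[-1,1]$ is at least $(\omega/2)^d$. Apply Lemma A.1(a) on a fixed centered ball that has radius at least one and normal probability at least $3/4$. For a small $c_1>0$ not depending on $z_0$, it gives

$$
\Pr\{|P(z_0+\omega U)|\le(c_1\omega)^d\}\le1/2.
$$

Hence $\max_i|P\{\phi(x_i)\}|\le(c_1\omega)^d$ with probability at most $2^{-D}$.

The forms of norm one have a net of mesh $(c_1\omega/d)^d/2$ whose log-cardinality is $O(d^\kappa\log d)=o(D)$. By the Borel-Cantelli lemma, almost surely for all large $d$, every member of the net exceeds $(c_1\omega)^d$ in modulus at some $\phi(x_i)$. Once $d\ge b$, every form of norm one exceeds half this value at such a point. So $\rho_d\ge(c_1\omega/b)^d/2\ge d^{-Cd}$. Then $H(d)\asymp d\log d$, and Theorem 1 applies. ∎

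**Proof of Corollary 1.** (a) By Theorem 1, $\mathcal W(\widehat\Pi,\Pi)\to0$ in probability. By Proposition 2 and continuity, each $\widehat\nu_2(u_j)$ converges in probability to the error variance at $u_j$. Passing to subsequences, we may treat these limits as almost sure.

The likelihood is a bounded, positive and continuous function of the curve, and its estimate converges uniformly. So the reweighted law converges weakly to $\Pi_y$. The uniform moment bounds give $\|\widehat\mu-\mu\|_\infty\to0$.

Under $\Pi_y$, the variable $\|(\xi-\mu)/w\|_\infty$ is a norm of an absolutely continuous random vector. Its distribution function $F$ is therefore continuous. The estimated distribution functions converge uniformly to $F$, so $F(\widehat c_\alpha)\to1-\alpha$. The coverage lies between $F(\widehat c_\alpha-\eta_n)$ and $F(\widehat c_\alpha+\eta_n)$, where $\eta_n=\|(\widehat\mu-\mu)/w\|_\infty\to0$. This proves (a).

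(b) Let $P\ne0$ be a form vanishing on $S_N$. Its degree is at least two, by (A1). For an infinitely differentiable $g$ with compact support, put $\Delta=P(\partial)^2g$. Let $Q$ have the standard normal density plus $\varepsilon\Delta$. The function $\Delta$ annihilates quadratic polynomials and $M>\sqrt\kappa$, so $Q$ is a law satisfying (A2) for small $\varepsilon>0$.

The transform $\mathcal F\Delta$ and its gradient vanish at every $v(t,x)$. In particular, $Q$ and the normal law give the same distribution of the data. As a function of the scores, the likelihood $\Lambda(z)$ of the new observations is a Fourier integral over vectors $v(t,x)$. It follows that

$$
\int\Lambda(z)\Delta(z)\,dz=0,\qquad\int z\Lambda(z)\Delta(z)\,dz=0.
$$

So the normalizing constant of the conditional law, and its mean $\mu$, are also unchanged.

Let $\mathcal A$ be the set of scores whose curves lie in the normal-theory band. It is compact with nonempty interior, so $\mathcal F(1_{\mathcal A}\Lambda)$ is a nonzero entire function. Hence the distribution $P(\partial)^2(1_{\mathcal A}\Lambda)$ is nonzero, and $g$ can be chosen with $\int_{\mathcal A}\Lambda\Delta<0$. For this $g$, the conditional coverage under $Q$ is below $1-\alpha$. ∎
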